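# Bounding the Sampling Error of Auto-regressive Diffusion Models via the Gaussian Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-regressive (AR) diffusion models generate data one patch at a time. Huang, Han, Zou, Ma and Zhang (2025) bounded their sampling error in Kullback–Leibler (KL) divergence using Itô calculus, stochastic localization and Lipschitz estimates for the score. We give a short discrete-time proof of their theorem. The true reverse kernel and the sampler's kernel contain the same Gaussian factor, so the Gaussian log-Sobolev inequality bounds the error of one step by a mean squared difference of scores. By Pythagoras' theorem, the main part of this quantity is a drop in Fisher information, and these drops telescope. Nothing is differentiated in time, and no Hessian is used. The resulting bound is stronger than the original, has explicit constants, and holds for every time grid with steps at most one.

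## 1 Introduction

AR diffusion models (Li et al., 2024) cut a data vector into $K$ patches and run one conditional diffusion sampler per patch. Huang et al. (2025, Theorem 4.3) bounded the KL error of this procedure under an averaged assumption on the score error. Their proof is long. It interpolates the sampler by a stochastic differential equation and splits time into three regimes. On two of them, it applies Itô's formula to the score and tracks posterior covariances, following Benton et al. (2024). On the third, it uses a Lipschitz estimate of Chen et al. (2023), which requires Hessian bounds for the marginals of the data. The easy part is the initialization error, which is handled by the Gaussian log-Sobolev inequality (LSI).

We ask whether that inequality can do the rest of the work too, and find that it can. Let $q_t$ be the density of a patch at noise time $t$, and put $v=e^{2h}-1$. Started at a point $y$, the true reverse step of length $h$ and the sampler's step have densities in $x$ proportional to

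$$
q_t(x)\,e^{-\|x-e^hy\|^2/(2v)}\qquad\text{and}\qquad e^{\langle b,x\rangle}\,e^{-\|x-e^hy\|^2/(2v)},
$$

where $b$ is a multiple of the estimated score at $y$. The log-ratio of these densities has gradient $\nabla\ln q_t(x)-b$, and the second density is Gaussian. The LSI therefore bounds their divergence directly. Our contributions are as follows.

- We prove the theorem of Huang et al. for the same sampler and under the same assumptions. The only imported results are the chain rule for KL divergence and the Gaussian LSI, both of which the original proof also uses.
- We bound the error of a step from the scores at its two endpoints (Lemma 4.1). This avoids stochastic calculus. It also avoids the entropy calculations and derivative identities along the heat flow that underlie the shortest analyses of related samplers known to us (see Section 3).
- We need only finite Fisher information in place of the smoothness assumption. Under the original assumptions, the number of score evaluations improves from $\tilde O(KL^2d\epsilon^{-2})$ to $\tilde O(K(L+d)\epsilon^{-2})$.

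## 2 Preliminaries

This section fixes the notation and the assumptions on the data.

**Patches and conditional distributions.** Write $x=(x_1,\dots,x_K)\in\mathbb R^d$, where $x_k\in\mathbb R^{d_k}$ and $\sum_kd_k=d$. The prefix $(x_1,\dots,x_{k-1})$ is denoted by $x_{<k}$ and is empty for $k=1$. The data density is $p_*$, and $p_{*,k}(\cdot|x_{<k})$ is the conditional density of the $k$-th patch. The density of $\mathcal N(0,vI)$ is $\varphi_v$. The symbol $\lesssim$ hides an absolute constant.

**Scores and Fisher information.** We call a density $p$ *regular* if it has a weak gradient of the form $\nabla p=p\,u$ with

$$
J(p):=\int\|u\|^2\,p<\infty .
$$

We write $u=\nabla\ln p$ for its score and call $J(p)$ its Fisher information. Set $J_*=J(p_*)$.

**General assumptions.** Huang et al. make two assumptions on the data.

**[A1]** $\mathbb E_{p_*}\|x\|^2\le m_0$.

**[A2]** $\|\nabla^2\ln p_*\|\le L$ and $\|\nabla\ln p_*\|\le\sqrt L$.

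As in their proof, $L\ge1$; Remark 5 shows that their bound requires such a convention. We use [A2] only to conclude that $p_*$ is regular with $J_*\le L$.

## 3 Inference and Score Estimation in AR Diffusion

We first describe the sampler and the assumption on its score estimator. We then state the facts about true scores that the proof needs.

**The inference procedure.** Fix a grid $0=t_0<\dots<t_R=T$ with steps $\eta_r=t_{r+1}-t_r$. Let $s_\theta$ be the score estimator and $g_\theta$ the encoder of the prefix, both measurable. The following procedure combines Algorithms 1 and 2 of Huang et al.

> **Algorithm 1 (AR diffusion sampling).** For $k=1,\dots,K$:
>
> 1. Set $z=g_\theta(\hat x_{<k})$, with $z=0$ for $k=1$. Draw $\hat y_0\sim\mathcal N(0,I_{d_k})$.
> 2. For $r=0,\dots,R-1$, draw a fresh $\xi_r\sim\mathcal N(0,I_{d_k})$ and set
> $$\hat y_{r+1}=e^{\eta_r}\hat y_r+2(e^{\eta_r}-1)\,s_{\theta,k}(\hat y_r\,|\,T-t_r,z)+\sqrt{e^{2\eta_r}-1}\;\xi_r. \tag{1}$$
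> 3. Set $\hat x_k=\hat y_R$.

Let $\hat p_*$ be the law of $(\hat x_1,\dots,\hat x_K)$, with conditionals $\hat p_{*,k}(\cdot|x_{<k})$.

**The forward process.** Fix $k$ and a prefix $x_{<k}$. Let $(y_t)$ be the Ornstein–Uhlenbeck process started from $q_0=p_{*,k}(\cdot|x_{<k})$. This is the Markov process with transitions

$$
y_{t+h}=e^{-h}y_t+\sigma_h\xi,\qquad \sigma_h^2=1-e^{-2h}, \tag{2}
$$

where $\xi$ is standard Gaussian and independent of $y_t$. Write $q_t$ for the density of $y_t$, and set

$$
S_t=\nabla\ln q_t(y_t),\qquad J_t=\mathbb E\|S_t\|^2,\qquad m=\mathbb E\|y_0\|^2 .
$$

All of these depend on $k$ and on the prefix.

**Score estimation error.** The conditional score-matching loss is

$$
\ell_{k,r}(x_{<k})=\mathbb E\big\|s_{\theta,k}\big(y_{T-t_r}\,|\,T-t_r,\,g_\theta(x_{<k})\big)-S_{T-t_r}\big\|^2 .
$$

The third assumption of Huang et al. bounds its average.

**[A3]** $\displaystyle\frac1{KR}\sum_{k=1}^K\sum_{r=0}^{R-1}\mathbb E_{p_*}\,\ell_{k,r}(x_{<k})\le\epsilon_{\rm score}^2$.

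For a single patch, assumptions of this kind have been studied extensively. The closest result to ours is that of Conforti et al. (2023, Theorem 1). For a variant of (1), they bound the discretization error by the step size times a relative Fisher information, without early stopping. The idea that Fisher information can replace smoothness is theirs. Their proof uses Girsanov's theorem and the Itô differential of the score.

The shortest analyses we know are those of Reeves and Pfister (2025) and Wainwright (2026). Reeves and Pfister work in discrete time. They express the divergence through mutual information, apply the I-MMSE identity, and compare an integral with its Riemann sum by telescoping. Wainwright bounds each step by a weighted integral of the derivative of the denoising error. Both use an update different from (1) and target a Gaussian smoothing of the data, so neither gives the theorem considered here. We keep the discrete-time comparison and the telescoping of Reeves and Pfister. In place of their mutual-information calculation and the I-MMSE identity, we apply the LSI, which we need for the initialization in any case.

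**Properties of the true scores.** The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *If $q_0$ is regular, so is every $q_t$. Moreover, for $t\ge0$ and $h>0$,*

$$
\mathbb E[S_t\,|\,y_{t+h}]=e^{-h}S_{t+h}, \tag{3}
$$

$$
J_t\le e^{-2t}J_0+d_k,\qquad \mathbb E\|S_t+y_t\|^2\le2e^{-2t}(J_0+m). \tag{4}
$$

**Lemma 3.2.** *If $p_*$ is regular, then $p_{*,k}(\cdot|x_{<k})$ is regular for $p_*$-almost every prefix, and*

$$
\sum_{k=1}^K\mathbb E_{p_*}J\big(p_{*,k}(\cdot|x_{<k})\big)\le J_* .
$$

**Remark 1.** Both lemmas are classical consequences of one fact: the score of a marginal is the conditional mean of the joint score. Identity (3) and the averaging argument behind (4) go back to Stam (1959) and Blachman (1965).

## 4 Theoretical Guarantees for AR Diffusion

We bound the error of one step, then of one patch, and finally of the whole sample. The proofs are in Appendix B.

### 4.1 The log-Sobolev inequality controls each patch

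**Lemma 4.1.** *Let $q_0$ be regular, $t\ge0$, $h>0$ and $v=e^{2h}-1$. Let $\rho_y$ be the law of $y_t$ given $y_{t+h}=y$. For all $y,b\in\mathbb R^{d_k}$,*

$$
\mathrm{KL}\big(\rho_y\,\big\|\,\mathcal N(e^hy+vb,\;vI)\big)\le\frac v2\,\mathbb E\big[\|S_t-b\|^2\,\big|\,y_{t+h}=y\big].
$$

Summing this bound over the grid gives a guarantee for a fixed prefix.

**Lemma 4.2.** *Suppose that $q_0=p_{*,k}(\cdot|x_{<k})$ is regular and that $\eta_r\le\eta\le1$ for all $r$. Then*

$$
\mathrm{KL}\big(p_{*,k}(\cdot|x_{<k})\,\big\|\,\hat p_{*,k}(\cdot|x_{<k})\big)\le e^{-2T}(J_0+m)+12\eta J_0+16\eta Td_k+8\eta\sum_{r=0}^{R-1}\ell_{k,r}(x_{<k}).
$$

**Remark 2.** Applying an LSI to a posterior is an existing idea. Aras et al. (2019) use it to derive Bayesian Cramér–Rao bounds. Chen et al. (2026) bound the divergence between backward kernels by a relative Fisher information when analyzing a rejection sampler. Our observation is that, for the plain update (1), this idea together with (3) gives the whole discretization analysis.

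### 4.2 Sampling error of AR diffusion

**Theorem 4.3.** *Suppose that $p_*$ is regular and that [A1] and [A3] hold. Run Algorithm 1 on any grid with $\eta_r\le\eta\le1$ for all $r$. Then*

$$
\mathrm{KL}(p_*\|\hat p_*)\le e^{-2T}(J_*+m_0)+12\eta J_*+16\eta Td+8\eta KR\,\epsilon_{\rm score}^2. \tag{5}
$$

*In particular, if [A1]–[A3] hold and $T\ge1$, then*

$$
\mathrm{KL}(p_*\|\hat p_*)\lesssim 2e^{-2T}L(m_0+d)+(L^2R\eta^2+T\eta)\,d+\eta m_0+\eta KR\,\epsilon_{\rm score}^2. \tag{6}
$$

Inequality (6) is the theorem of Huang et al. They state it for one particular schedule, which is covered here (see Remark 4).

**Remark 3.** For $\epsilon\le1$, take $T=\max\{1,\frac12\ln((J_*+m_0)/\epsilon^2)\}$ and equal steps $\eta\asymp\epsilon^2/(J_*+Td)$. If $\epsilon_{\rm score}\le\epsilon/\sqrt{KT}$, then (5) gives $\mathrm{KL}(p_*\|\hat p_*)\lesssim\epsilon^2$ with

$$
KR\lesssim KT(J_*+Td)\,\epsilon^{-2}
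$$

score evaluations. Under [A2], this is $\tilde O(K(L+d)\epsilon^{-2})$.

**Proof sketch of Theorem 4.3.** The chain rule splits the divergence over patches, and then over the initialization and the $R$ steps of each patch. The LSI bounds every one of these terms. By (3) and Pythagoras' theorem, a step from time $t+h$ to time $t$ costs at most

$$
4\eta\,\big(J_t-J_{t+h}+4hJ_{t+h}+2\ell_{k,r}\big).
$$

The differences $J_t-J_{t+h}$ telescope, and (4) controls both the terms $hJ_{t+h}$ and the initialization. Lemma 3.2, [A1] and [A3] then sum the result over the patches.

## Appendix A: Scores and Fisher Information

**The score of a marginal.** Suppose that $(U,W)$ has a density $\pi(u,w)$ with weak partial gradient $\nabla_u\pi=\pi G$, where $\mathbb E\|G(U,W)\|^2<\infty$. Since $\pi G$ is integrable, Fubini's theorem shows that the marginal $p(u)=\int\pi\,dw$ has weak gradient $\int\pi G\,dw$. Hence

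$$
\nabla\ln p(U)=\mathbb E[G\,|\,U]. \tag{7}
$$

By Jensen's inequality, $p$ is regular with $J(p)\le\mathbb E\|G\|^2$.

**Proof of Lemma 3.1.** Suppose that $q_t$ is regular. By (2), the pair $(y_{t+h},\xi)$ has density proportional to $q_t\big(e^h(u-\sigma_hw)\big)\varphi_1(w)$, for which $G=e^hS_t$. Thus (7) shows that $q_{t+h}$ is regular and that (3) holds. The case $t=0$ gives regularity at all times.

The bounds (4) are immediate at $t=0$, so let $t>0$ and write $y_t=e^{-t}y_0+\sigma_t\xi$. The pair $(y_t,y_0)$ has density $\varphi_{\sigma_t^2}(u-e^{-t}w)\,q_0(w)$, for which $G=-\xi/\sigma_t$. So (3) and (7) give two formulas for the score:

$$
S_t=\mathbb E[e^tS_0\,|\,y_t]\qquad\text{and}\qquad S_t=\mathbb E[-\xi/\sigma_t\,|\,y_t].
$$

Average them with weights $e^{-2t}$ and $\sigma_t^2$, and then add $y_t$:

$$
S_t=\mathbb E[e^{-t}S_0-\sigma_t\xi\,|\,y_t],\qquad S_t+y_t=e^{-t}\,\mathbb E[S_0+y_0\,|\,y_t].
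$$

Since $\xi$ is centered and independent of $S_0$, Jensen's inequality gives (4). ∎

**Proof of Lemma 3.2.** Given $x_{<k}$, the density of $U=x_k$ and $W=(x_{k+1},\dots,x_K)$ is proportional to $p_*(x_{<k},\cdot,\cdot)$. By Fubini's theorem, for almost every prefix it satisfies the hypothesis of (7) with $G=\nabla_{x_k}\ln p_*$. (For $k=K$ there is nothing to integrate out.) Therefore $p_{*,k}(\cdot|x_{<k})$ is regular and

$$
J\big(p_{*,k}(\cdot|x_{<k})\big)\le\mathbb E_{p_*}\big[\|\nabla_{x_k}\ln p_*(x)\|^2\,\big|\,x_{<k}\big].
$$

Take expectations and sum over $k$. ∎

## Appendix B: Inference Error

**Proof of Theorem 4.3.** By the chain rule (Lemma C.1),

$$
\mathrm{KL}(p_*\|\hat p_*)=\sum_{k=1}^K\mathbb E_{p_*}\mathrm{KL}\big(p_{*,k}(\cdot|x_{<k})\,\big\|\,\hat p_{*,k}(\cdot|x_{<k})\big).
$$

Apply Lemma 4.2 to each term. After averaging over prefixes and summing over $k$:

- the Fisher informations $J_0$ total at most $J_*$, by Lemma 3.2;
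- the moments $m$ total $\sum_k\mathbb E_{p_*}\|x_k\|^2\le m_0$, by [A1];
- the dimensions $d_k$ total $d$;
- the losses total at most $KR\,\epsilon_{\rm score}^2$, by [A3].

This proves (5).

Under [A2], we have $J_*\le L$ and $L\ge1$. If $T\ge1$, then also $R\eta\ge T\ge1$. Hence $J_*+m_0\le L(m_0+d)$ and $\eta J_*\le L^2R\eta^2d$. This proves (6), even without the term $\eta m_0$. ∎

**Proof of Lemma 4.2.** Write $\ell_r=\ell_{k,r}(x_{<k})$, which we may assume finite. We use the standard comparison (cf. Ho et al., 2020) between the Markov chains $(y_{T-t_r})_{r=0}^R$ and $(\hat y_r)_{r=0}^R$. Their final states have the two laws in the lemma. By Lemma C.1, the divergence between these laws is at most

$$
\mathrm{KL}(q_T\|\varphi_1)+\sum_{r=0}^{R-1}D_r .
$$

Here $D_r$ is the KL divergence between the $r$-th transition kernels of the two chains, averaged over the starting point $y_{T-t_r}$.

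*Initialization error.* The LSI (Lemma C.2) and (4) give

$$
\mathrm{KL}(q_T\|\varphi_1)\le\tfrac12\,\mathbb E\|S_T+y_T\|^2\le e^{-2T}(J_0+m).
$$

*Reverse transition error.* Fix $r$, and put

$$
h=\eta_r,\qquad t=T-t_{r+1},\qquad v=e^{2h}-1,\qquad c=\frac2{1+e^h},\qquad s=s_{\theta,k}\big(y_{t+h}\,|\,t+h,\,g_\theta(x_{<k})\big).
$$

Since $2(e^h-1)=vc$, the update (1) started at $y_{t+h}$ has law $\mathcal N(e^hy_{t+h}+vcs,\,vI)$. Since $h\le\eta\le1$, we have $v\le(e^2-1)h\le8\eta$. Lemma 4.1 with $b=cs$ therefore gives

$$
D_r\le4\eta\,\mathbb E\|S_t-cs\|^2 .
$$

The vector $s$ is a function of $y_{t+h}$. By (3), the orthogonal projection of $S_t$ onto such functions is $e^{-h}S_{t+h}$. Pythagoras' theorem yields

$$
\begin{aligned}
\mathbb E\|S_t-cs\|^2
&=J_t-e^{-2h}J_{t+h}+\mathbb E\|e^{-h}S_{t+h}-cs\|^2\\
&\le J_t-e^{-2h}J_{t+h}+2(c-e^{-h})^2J_{t+h}+2c^2\ell_r\\
&\le (J_t-J_{t+h})+4hJ_{t+h}+2\ell_r .
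\end{aligned}
$$

The last line uses $1-e^{-2h}\le2h$ and $1-h\le e^{-h}\le c\le1$, so that $(c-e^{-h})^2\le h^2\le h$.

Now sum over $r$. The intervals $[t,t+h]$ tile $[0,T]$, so the differences $J_t-J_{t+h}$ add up to $J_0-J_T\le J_0$. By (4), the terms $hJ_{t+h}$ add up to at most $\int_0^T(e^{-2\tau}J_0+d_k)\,d\tau\le J_0/2+Td_k$. Hence

$$
\sum_rD_r\le4\eta\Big(3J_0+4Td_k+2\sum_r\ell_r\Big).
$$

Adding the initialization error proves the lemma. ∎

**Proof of Lemma 4.1.** By (2) and Bayes' rule, $\rho_y(x)\propto q_t(x)\,e^{-\|x-e^hy\|^2/(2v)}$. This density is regular because $q_t$ is, and

$$
\nabla\ln\rho_y(x)+\frac{x-(e^hy+vb)}v=\nabla\ln q_t(x)-b .
$$

Apply Lemma C.2 with $\mu=e^hy+vb$. ∎

The proof of Theorem 4.3 is now complete. The last two remarks compare its hypotheses with those of the original statement.

**Remark 4 (the original schedule).** For a parameter $\delta$, which lies in $(0,1)$ when $L\ge1$, Huang et al. take in order:

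- $M=(T-1)/\eta$ steps of length $\eta$;
- steps of length $\eta(1+\eta)^{-j}$ for $j=1,\dots,N-M$, where $N-M=2\ln(1/\delta)/\eta$;
- $R-N=\delta/\eta$ steps of length $\eta$.

These step counts force $T\ge1$ and $\eta\le\delta<1$, and every step is at most $\eta$.

As printed, the steps sum to $T'=T+\delta-\delta^{2\ln(1+\eta)/\eta}$, which lies in $[T,T+\delta]$. If they are shortened so that $t_R=T$, Theorem 4.3 applies directly. If $t_R=T'$ is used as the horizon, it applies with $T'$, and (6) follows because $T\le T'\le2T$.

**Remark 5 (the convention $L\ge1$).** Inequality (6) cannot hold uniformly as $L\to0$. Take $K=d=1$, fix $T$ and $\delta$, and use exact scores. Let $p_*$ be the logistic density of scale $L^{-1/2}$, which satisfies [A2] and has $m_0=\pi^2/(3L)$. As $L\to0$ with $\eta\le L$, the right side of (6) stays bounded. By (3), $|S_t|\le e^t\sqrt L$, so the outputs of (1) have uniformly bounded second moments. The mass of $p_*$ leaves every compact set, and so $\mathrm{KL}(p_*\|\hat p_*)\to\infty$.

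## Appendix C: Auxiliary Lemmas

These are the two textbook results that we use without proof.

**Lemma C.1** (Chain rule; Polyanskiy and Wu, 2025, Chapter 2). *For two joint laws $P$ and $Q$ of a pair of random vectors $(U,W)$,*

$$
\mathrm{KL}(P\|Q)=\mathrm{KL}(P_U\|Q_U)+\mathbb E_{U\sim P_U}\,\mathrm{KL}(P_{W|U}\|Q_{W|U}).
$$

*In particular, passing to a marginal does not increase KL divergence.*

**Lemma C.2** (Gaussian LSI; Gross, 1975; Bakry et al., 2014, Proposition 5.5.1). *For every regular density $p$ on $\mathbb R^n$, every $\mu\in\mathbb R^n$ and every $v>0$,*

$$
\mathrm{KL}\big(p\,\|\,\mathcal N(\mu,vI)\big)\le\frac v2\int\Big\|\nabla\ln p(x)+\frac{x-\mu}v\Big\|^2p(x)\,dx .
$$

This is Gross's inequality for the function $\sqrt{p(x)/\varphi_v(x-\mu)}$, which belongs to the Gaussian Sobolev space $H^1$ whenever the right side is finite.
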